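# A Short Validity Proof for the Integral Simplex Using Decomposition, with a Corrected Branching Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaghrouti, Soumis, and El Hallaoui introduced the integral simplex using decomposition (ISUD) in 2014. Their main result is that, from any integer solution of a set partitioning problem, ISUD with complete branching reaches an optimal one through adjacent integer solutions of decreasing cost, pivoting only on positive coefficients. We derive this result from a three-sentence exchange argument and textbook linear programming. The proof needs no adjacency criterion, quasi-integrality theorem, or result on the improved primal simplex. It applies after one index set in the published branching rule is corrected, and a four-row example shows that a correction is necessary. The same argument produces a Balas–Padberg sequence of integer bases, of the usual length, without negative pivots, provided that no sign is imposed on the reduced costs in degenerate pivots.

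*Subject classifications*: set partitioning; primal algorithms; degeneracy.

## 1. Introduction

We study the set partitioning problem

$$(\mathbb P)\qquad \min\{cx : Ax=e,\ x\in\{0,1\}^n\},$$

in which $A$ is a binary $m\times n$ matrix of full row rank with no zero column, $c$ is real, and $e$ is a vector of ones. Its relaxation $\mathbb P'$ has the constraints $Ax=e$, $x\ge0$. The polytope of $\mathbb P'$ lies in the unit cube, so every integer solution is one of its vertices. Two integer solutions are *adjacent* if an edge of this polytope joins them.

Balas and Padberg (1972) showed that a known optimal solution can be reached through integer bases of nonincreasing cost, if pivots on negative coefficients are allowed. The ISUD algorithm of Zaghrouti et al. (2014) needs neither the optimal solution in advance nor negative pivots. Rosat et al. (2017) later recast it as an augmentation method and simplified its termination proofs. Section 2.1 lists the tools behind these analyses.

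Our proof replaces those tools by one observation (Lemma 1). If a linear dependency among the columns involves only the current partition and some pairwise disjoint new columns, then the old and new columns in it cover the same rows. This observation gives the integrality of both the moves and the individual pivots.

Section 3 describes the algorithm, states the main theorem, and proves descent and optimality. It also explains the correction to the branching rule.

Section 4 completes the proof by treating the type and number of pivots.

## 2. Preliminaries

### 2.1. Earlier Proofs and Related Results

The results in this subsection are recalled for credit and comparison. None is assumed later.

The proof of Zaghrouti et al. (2014) occupies nine propositions and a lemma in their §3, and their pivot count takes two more propositions in an electronic companion. It imports three groups of results:

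- the tableau characterizations of integer and adjacent solutions of Balas and Padberg (1975);
- the optimality and minimality results for the improved primal simplex of Elhallaoui et al. (2011);
- the integrality of compatible pivots, from Elhallaoui et al. (2010).

Rosat et al. (2017) read the solutions of the subproblems as directions, and we adopt that view. The geometric route to optimality goes through the theorem of Trubin (1969) that every edge of the integer hull is an edge of the relaxation. (Our account of Rosat et al. rests on their abstract and on recollection, not on a line-by-line comparison.)

Either route needs a structural theorem to supply an improving integer neighbor. We avoid that step by following an *arbitrary* better solution down the branching tree. Trubin's theorem then becomes a consequence (Remark 2).

Several ingredients have earlier sources. The fact that each row meets just one column from each of two partitions underlies the work of Trubin and of Balas and Padberg, and Chvátal (1975) uses a related exchange for stable sets. Lemma 1 applies this fact to the support of a dependency, so that no graph or unimodularity argument is needed. The test vector in Proposition 3 comes from Zaghrouti et al. (2014).

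Letting a target solution guide the pivots goes back to Balas and Padberg (1972). Ikura and Nemhauser (1985) obtained such sequences for set packing, with improving columns and pivots on $+1$. Our degenerate pivot, which removes a variable that is zero at both the current and the target solution, also occurs in the antistalling rule of Kukharenko and Sanità (2026).

### 2.2. The Decomposition

We identify columns with their indices. Column $j$ *covers* row $i$ if $a_{ij}=1$, and two distinct columns *meet* if they cover a common row. A set of columns is *column disjoint* if no two of them meet, and it is a *partition* if it also covers every row. The integer solutions are the indicator vectors of the partitions. A *dependency* is a vector $g$ with $Ag=0$.

Fix an integer solution $x$ with support $P$, and let $J$ be the set of the other columns. For each $k\in P$, choose a row covered by $k$ and give it the label $k$. Let $N$ be the set of the remaining rows. With superscripts for rows and subscripts for columns, $A_P^P$ is an identity matrix. The *working basis* at $x$ consists of $P$ and one artificial unit column, of large cost $M$, for each row of $N$. Put

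$$\bar A^N=A^N_J-A^N_PA^P_J,\qquad \bar c=c_J-c_PA^P_J .$$

Eliminating $g_P$ by means of the rows $P$ gives

$$Ag=0\iff g_P=-A^P_Jg_J\ \text{ and }\ \bar A^Ng_J=0,\qquad\text{and in that case } cg=\bar c\,g_J. \tag{1}$$

A column $j\in J$ is *compatible* if $\bar A^N_j=0$, that is, if $A_j=\sum_{k\in P}a_{kj}A_k$. Let $I\subseteq J$ be the set of incompatible columns. The *reduced problem* $RP$ is $\mathbb P'$ with the rows $N$ and the columns $I$ deleted. For $U\subseteq J$, the *complementary problem* on $U$ is the linear program in $v\in\mathbb R^J$

$$CP(U)\qquad \min\{\bar c\,v:\ \bar A^Nv=0,\ \ e\cdot v=1,\ \ v\ge0,\ \ v_j=0\text{ for }j\notin U\}.$$

For $S\subseteq J$, the *exchange on $S$* adds $S$ to $P$ and deletes the columns of $P$ that meet a column of $S$. A pivot is *positive* if its coefficient is positive and its row attains the minimum in the ratio test.

## 3. The Algorithm and Its Validity

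**ISUD Algorithm**

*Step 0.* Let $x$ be a given integer solution.

*Step 1.* Form the decomposition at $x$. If some compatible column $j$ has $\bar c_j<0$, pivot it into $RP$, update $x$, and repeat Step 1.

*Step 2.* Explore, in any order, a tree of column sets with root $I$. At node $U$, solve $CP(U)$.

- If it is infeasible or has a nonnegative value, close the node. Otherwise, let $S$ be the support of an optimal vertex.
- If $S$ is column disjoint, update $x$ by the exchange on $S$, discard the tree, and return to Step 1.
- If it is not, let $V$ be the set of columns of $S$ that meet another column of $S$. Create *branch 0* by deleting $V$ from $U$. For each $j\in V$, create *branch $j$* by deleting from $U$ the columns that meet $j$.

*Control step.* If the tree is exhausted without an exchange, stop.

The published rule deletes $S$ instead of $V$ in branch 0; see Remark 1.

**Theorem 1.** *Run the algorithm above from any integer solution.*

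(a) *Every move leads to an adjacent integer solution of strictly lower cost.*

(b) *The algorithm stops after finitely many steps at an optimal solution of $\mathbb P$.*

(c) *It needs only positive pivots. Moreover, once the set $S$ of entering columns of a move is known, the move can be made from the working basis by exactly $|S|$ positive pivots, all but the last of which are degenerate.*

The following lemma is the basis of the proof.

**Lemma 1.** *Let $P$ be a partition and $g$ a dependency with support $G$. If $S=G\setminus P$ is column disjoint, then the exchange on $S$ yields a partition, namely the symmetric difference $P\triangle G$.*

**Proof.** Each row is covered by at most one column of $S$ and at most one column of $G\cap P$. It cannot be covered by exactly one column $j$ of $G$, because its equation in $Ag=0$ would then read $g_j=0$. Hence $S$ and $G\cap P$ cover the same rows, and the exchange replaces the latter by the former. □

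### 3.1. Improvement by *RP* and *CP*

**Proposition 2.** *Let $U\subseteq J$, and let $v$ be a vertex of $CP(U)$ whose support $S$ is column disjoint. The exchange on $S$ gives an integer solution $y$, and the feasible points of $\mathbb P'$ supported in $P\cup S$ form the edge $[x,y]$. Moreover, $v_j=1/|S|$ for $j\in S$, and $cy=cx+|S|\,\bar c\,v$.*

**Proof.** By (1), $v$ extends to a dependency $g$ with $g_J=v$. Lemma 1 then shows that $y$ is an integer solution.

Every dependency $h$ supported in $P\cup S$ is a multiple of $g$. Indeed, after subtracting a multiple of $g$ we may assume that $e\cdot h_J=0$. Then $v\pm\varepsilon h_J$ is feasible for $CP(U)$ for small $\varepsilon>0$. Since $v$ is a vertex, $h_J=0$, and so $h=0$ by (1).

In particular $y-x=\lambda g$, and summing the components in $S$ gives $\lambda=|S|$. The two formulas follow. Finally, the feasible points supported in $P\cup S$ form a face that lies on the line $x+\mathbb Rg$ and contains the distinct vertices $x$ and $y$. This face is therefore the edge $[x,y]$. □

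**Proof of Theorem 1(a).** Proposition 2 applies directly to Step 2. In Step 1, the basis of $RP$ is the identity, the right-hand side is $e$, and the entering column is binary and nonzero. The pivot is therefore on a coefficient $1$. It sets $x_j=1$, and it sets $x_k=0$ for the $k\in P$ with $a_{kj}=1$. This is the exchange on $\{j\}$, so Proposition 2 applies to the $j$th unit vector, which is the only feasible point of $CP(\{j\})$. In both steps $\bar c\,v<0$. □

### 3.2. Branching Reaches Optimality

**Proposition 3.** *The tree of Step 2 is finite. If Step 2 is entered at a nonoptimal $x$, it makes an exchange.*

**Proof.** Every branch deletes at least one column, so the tree is finite.

Let $y$ be any cheaper integer solution. Applying (1) to $y-x$ gives $\bar A^Ny_J=0$ and $\bar c\,y_J<0$. Both relations survive when the compatible components of $y_J$ are set to zero, because after Step 1 these columns have $\bar A^N_j=0$ and $\bar c_j\ge0$. Hence the column-disjoint set $W=\{j\in I:y_j=1\}$ is nonempty. Its indicator vector divided by $|W|$ is a feasible point of negative cost in $CP(U)$ whenever $U\supseteq W$.

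A node containing $W$ is thus never closed. If it is branched on, one of its children contains $W$: branch 0 if $W\cap V=\varnothing$, and branch $j$ if $j\in W\cap V$. The root contains $W$, so the finite tree cannot be exhausted without an exchange. □

**Proof of Theorem 1(b).** There are finitely many integer solutions, and by (a) none is visited twice. Each tree is finite, so the algorithm stops. By Proposition 3, it stops at an optimal solution. □

**Remark 1.** Part (b) is false if branch 0 deletes all of $S$, as printed in Zaghrouti et al. (2014, §3.3). Take four rows and the following columns, each named by the rows it covers.

| Column | 1234 | 123 | 12 | 13 | 23 | 4 |
|---|---|---|---|---|---|---|
| Cost | 0 | −1 | −1 | −1 | −1 | 0 |

At $P=\{1234\}$, all other columns are incompatible, and $CP(I)$ requires the four rows to be covered equally. Its feasible points are

$$v_{12}=v_{13}=v_{23}=\alpha,\quad v_{123}=\beta,\quad v_4=2\alpha+\beta,\qquad 5\alpha+2\beta=1,\quad \alpha,\beta\ge0 .$$

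The cost $-3\alpha-\beta$ is minimized only at $\beta=0$, so $S=\{12,13,23,4\}$ and $V=\{12,13,23\}$. Deleting $S$ leaves $\{123\}$, and branch $j$ leaves $\{j,4\}$. All four children are infeasible, although the partition $\{123,4\}$ is cheaper than $P$. Deleting $V$ leaves exactly this partition.

**Remark 2.** Trubin's theorem follows from Proposition 2. Let $x$ and $y$, with supports $P$ and $Q$, be the ends of an edge of the integer hull. By (1), $CP(Q\setminus P)$ is feasible. Any of its vertices gives an integer solution $x'$ that is adjacent to $x$ and supported in $P\cup Q$. Then $x''=x+y-x'$ is also an integer solution. Since $x'+x''=x+y$, both lie on the edge $[x,y]$ of the integer hull, and so $x'=y$.

## 4. The Sequence of Adjacent Bases

In this section a basis $B$ is any set of $m$ linearly independent columns, original or artificial. Integer solutions are extended by zero on the artificial columns. Thus $B$ is a basis of an integer solution exactly when it contains the support of that solution. We write $\bar a_{ij}$ for the coefficient of column $j$ in the tableau row of the basic variable $i\in B$.

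### 4.1. Positive Pivots Toward an Integer Solution

**Proposition 4.** *Let $x$ and $y$ be integer solutions with supports $P$ and $Q$, and let $B$ be any basis of $x$. There is a sequence of exactly $|Q\setminus B|$ positive pivots, entering the columns of $Q\setminus B$, that leads from $B$ to a basis of $y$ through integer solutions supported in $P\cup Q$. If $y$ is cheapest among the integer solutions supported in $P\cup Q$, the cost never increases.*

**Proof.** We use induction on the size of $T=Q\setminus B$. If $T=\varnothing$, then $B$ is a basis of $y$. Otherwise it suffices to find one pivot of the stated kind that enters a column of $T$ and removes a column outside $Q$.

Let $Z=B\setminus(P\cup Q)$. Evaluating the tableau rows of $Z$ at $y$ gives

$$\sum_{j\in T}\bar a_{ij}=x_i-y_i=0\qquad(i\in Z).$$

If none of these coefficients is positive, they are all zero. So one of the following cases occurs.

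*Case 1: $\bar a_{ij}>0$ for some $i\in Z$ and $j\in T$.* Since $x_i=0$, the pivot on $\bar a_{ij}$ is positive and leaves $x$ unchanged.

*Case 2: some $j\in T$ has $\bar a_{ij}=0$ for all $i\in Z$.* Define $g$ by $g_j=1$, $g_i=-\bar a_{ij}$ for $i\in B$, and zero elsewhere. This is a dependency whose support $G$ lies in $P\cup Q$. By Lemma 1, the indicator vector $x'$ of $P\triangle G$ is an integer solution. The dependencies $x'-x$ and $g$ agree outside the basis $B$, so $x'=x+g$.

Choose $k\in P$ meeting $j$. Since $y_j=x'_j=1$, we have $k\notin Q$ and $x'_k=0$, and hence $\bar a_{kj}=1$. Because $x+g\ge0$, row $k$ attains the minimum ratio, which is $1$. The pivot on $\bar a_{kj}$ is therefore positive and leads to $x'$.

Finally, $z=x+y-x'$ is nonnegative, integral, supported in $P\cup Q$, and satisfies $Az=e$. Under the last hypothesis $cz\ge cy$, that is, $cx'\le cx$. □

### 4.2. The Type and Number of Pivots in ISUD

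**Proof of Theorem 1(c).** The pivots of Step 1 are positive, as seen in §3.1. Each $CP(U)$ is a bounded linear program. The primal simplex method, with a big-$M$ start and an anticycling rule, finds an optimal vertex or detects infeasibility using positive pivots.

Now consider a move from $x$ to $y$ by the exchange on $S$, and apply Proposition 4 to the working basis. Here $Q\setminus B=S$, so there are exactly $|S|$ pivots. By Proposition 2, every solution visited is $x$ or $y$, and it cannot be $y$ until all of $S$ has entered. □

This completes the proof of Theorem 1. Two refinements follow.

**Remark 3.** For sufficiently large $M$, each of these $|S|$ pivots can also be chosen to have a negative reduced cost. At every stage, $Z$ is the set of basic artificial columns, and the current reduced costs of the columns of $T$ sum to $cy-cx<0$. Choose $j\in T$ whose reduced cost

$$c_j-\sum_{i\in B\setminus Z}c_i\bar a_{ij}-M\sum_{i\in Z}\bar a_{ij}$$

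is negative. There are finitely many bases, so for large $M$ this forces $\sum_{i\in Z}\bar a_{ij}\ge0$. Case 1 or Case 2 then applies to this $j$.

**Remark 4.** Proposition 4 also applies to bases without artificial columns. Applied move by move, it traces the whole path of ISUD by positive pivots in the tableau of $\mathbb P'$, from any basis of the initial solution and with at most $|S|$ pivots per move.

Applied once with $y$ optimal, it gives a sequence of integer bases of nonincreasing cost that ends at a basis of $y$. The sequence has the length $|Q\setminus B|$ obtained by Balas and Padberg (1972), and it has no negative pivot. In both applications we claim nothing about the sign of the reduced cost in a degenerate pivot.

## 5. Conclusion

With branch 0 corrected, the validity of ISUD follows from Lemma 1 and three short arguments. A column-disjoint vertex of the complementary problem gives an edge to an integer solution. The incompatible columns of any better solution survive along some path of the branching tree. A nonzero tableau row that sums to zero contains a positive pivot.

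Like the original result, Theorem 1 concerns complete branching. It gives no polynomial bound on the running time and does not cover the heuristic that explores only branch 0.

## References

Balas E, Padberg MW (1972) On the set-covering problem. *Oper. Res.* 20(6):1152–1161.

Balas E, Padberg M (1975) On the set-covering problem: II. An algorithm for set partitioning. *Oper. Res.* 23(1):74–90.

Chvátal V (1975) On certain polytopes associated with graphs. *J. Combin. Theory Ser. B* 18:138–154.

Elhallaoui I, Metrane A, Desaulniers G, Soumis F (2011) An improved primal simplex algorithm for degenerate linear programs. *INFORMS J. Comput.* 23(4):569–577.

Elhallaoui I, Metrane A, Soumis F, Desaulniers G (2010) Multi-phase dynamic constraint aggregation for set partitioning type problems. *Math. Programming* 123(2):345–370.

Ikura Y, Nemhauser GL (1985) Simplex pivots on the set packing polytope. *Math. Programming* 33:123–138.

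Kukharenko K, Sanità L (2026) On the number of degenerate simplex pivots. *Math. Programming* 216:757–791. arXiv:2311.15799.

Rosat S, Elhallaoui I, Soumis F, Lodi A (2017) Integral simplex using decomposition with primal cutting planes. *Math. Programming* 166:327–367.

Trubin VA (1969) On a method of solution of integer linear programming problems of a special kind. *Soviet Math. Dokl.* 10:1544–1546.

Zaghrouti A, Soumis F, El Hallaoui I (2014) Integral simplex using decomposition for the set partitioning problem. *Oper. Res.* 62(2):435–449.
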